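# On the Exact Scaling Law of Inference with Approximate Reward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-time scaling spends computation to make up for the errors of a reward model. Existing theory bounds the computation needed up to constant or logarithmic factors. We ask instead: *how much of the reward model's error does a given budget remove?* Consider $T$ reasoning steps, ratio bound $L$, Bellman error $\varepsilon$, and an expected budget of $x(L-1)^2T^2/L$ draws from the base model. As $T\to\infty$ and $\varepsilon T\to0$, we determine the minimax total variation error, including its leading constant. There are three phases. For $x<1$ the error is $(1-\sqrt x)\,\varepsilon T/2$. For $1<x<x_*\approx1.31$ it is an explicit multiple of $(\varepsilon T)^2$. For $x>x_*$ it is *exactly zero*. We also show that whenever $\varepsilon=O(1/T)$, no sampler with $o(T^2)$ draws improves asymptotically on the worst-case error of a single guided particle.

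## 1 Introduction

A reward model that scores partial solutions can steer a language model toward a reward-tilted target. With a perfect reward model, one guided pass samples the target exactly. With an imperfect one, errors accumulate along the trajectory, and extra computation is spent on undoing them.

Zhu and Lu [1] measure the imperfection by the local Bellman error $\varepsilon$. They show that single-particle guided Sequential Monte Carlo (SP-gSMC) has total variation (TV) error at most $2\varepsilon T$. For $\varepsilon=O(1/T)$, they reach error $\delta$ in time $O(L^6T^2/\delta)$ by SMC and $\tilde O(LT^3)$ by Metropolis–Hastings. Backtracking gives related guarantees [2], and SMC with an outer rejection loop costs $\tilde O(L^2T^2)$ [3]. Under regularity assumptions, Feynman–Kac path measures can be sampled exactly in expected time $O(T^2)$ [4]. In the other direction, $\Omega(T^2/\log^2T)$ queries are necessary for reward models with constant-factor errors, even when probabilities can be evaluated [5].

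These results identify $T^2$ as the relevant scale. They do not say what happens at that scale, which algorithm uses the budget best, or whether a smaller budget buys part of the benefit. We therefore ask:

> *How much of a reward model's error does a given amount of computation remove?*

### 1.1 Contribution

We work in the sampling-access model of [1]. Write $\eta=\varepsilon T$ and $\sigma^2=(L-1)^2/L$. Table 1 summarizes the answer.

- **A plateau.** Throughout the regime $\varepsilon=O(1/T)$, the minimax error is asymptotically $\tanh(\eta/2)$ for every budget from one guided pass up to $o(T^2)$. Remark D.3 of [1] suggests that $o(T)$ particles may be no better than one. We prove the corresponding statement for all samplers, and find the exact rate at which the error leaves the plateau.
- **Two sharp thresholds.** For small $\eta$, the minimax error is first linear in $\eta$, then quadratic, then zero. There is no cubic phase. We find both thresholds and the leading constant in each phase.
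- **An optimal sampler.** The lower bounds are attained by generating one trajectory, testing it sequentially, and restarting on failure. In particular, exact sampling costs $(x_*+o(1))\sigma^2T^2$ draws when $\eta\to0$, however small $\varepsilon>0$ is.

**Table 1.** Minimax error with an expected budget of $x\sigma^2T^2$ draws, as $T\to\infty$ and $\eta\to0$. The quantities $\kappa$ and $x_*$ are defined in (1).

| Budget | Error | Attained by |
|---|---|---|
| $x\to0$ | $\eta/2$ | SP-gSMC |
| $0<x<1$ | $(1-\sqrt x)\,\eta/2$ | test with flat boundaries |
| $1<x<x_*$ | $\kappa(x)\,\eta^2/8$ | corrected test with square-root boundaries |
| $x>x_*$ | $0$ | corrected test with square-root boundaries |

## 2 Preliminaries

This section collects two standard tools and defines our constants. Proofs are in Appendix A.

### 2.1 Tilting and Bernoulli factories

**Lemma 2.1.** If $dP/dQ\propto e^g$ and $\sup g-\inf g\le D$, then $\|P-Q\|_{\rm TV}\le\tanh(D/4)$.

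**Theorem 2.2 (Huber [6]).** Let $M>1$ and $\xi\in(0,1)$ be known. From flips of a coin with unknown bias $p\le(1-\xi)/M$, one can produce a coin of bias exactly $Mp$, using at most $9.5M/\xi$ flips in expectation.

### 2.2 The constants of the scaling law

Let $C_0=\frac52e^{-25/8}$. For $C\in[C_0,e^{-1/2})$, let $z_1<1<z_2$ be the positive roots of $ze^{-z^2/2}=C$, and put $\beta=C\int_{z_1}^{z_2}e^{s^2/2}\,ds$. Define

$$
x_*=\max_C\frac{\beta}{1-z_1^2},\qquad 
\kappa(x)=\max_C\Big\{\frac1{1-z_1^2}-\frac x\beta\Big\}\quad(x>1).\tag{1}
$$

Numerically $x_*\approx1.3065$. The proofs do not use this value.

**Lemma 2.3.** Both maxima are attained, the second only at interior points. We have $\beta\le2$ and $x_*>1$. The function $\kappa$ is continuous, positive on $(1,x_*)$, and zero at $x_*$.

Given $x>1$, we fix a maximizing $C$ for $\kappa(x)$ and set $a=z_1^2/(1-z_1^2)$ and $t_0=z_1^2/(1-z_1^2)^2$. Then

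$$
a=z_1\sqrt{t_0},\qquad a+1=\frac{\sqrt{t_0}}{z_1},\qquad (a+1)^2-t_0=\frac1{1-z_1^2}.\tag{2}
$$

Define an even function $U$ as follows. It is $0$ on $[0,z_1]$ and $\beta(z^2-1)$ on $[z_2,\infty)$. In between,

$$
U(z_1)=U'(z_1)=0,\qquad U''(z)=2+2C\int_{z_1}^ze^{s^2/2}\,ds.\tag{3}
$$

Put $u(y,t)=t\,U(y/\sqrt t)$. This function drives both the lower bound and the algorithm.

**Lemma 2.4.** For $t>0$, the function $u$ is $C^1$ and $u\ge\beta(y^2-t)_+$. Where $z=y/\sqrt t\in(z_1,z_2)$, we have $u_t+\frac12u_{yy}=1$ and $zU''-U'=2Ce^{z^2/2}$.

## 3 Problem Setting

We suppress the prompt. An instance consists of finite step alphabets of any size, an autoregressive base model $\pi_{\rm ref}$ on trajectories $s=s_{1:T}$, and a positive reward model $\hat V$ on prefixes with $\hat V(\varnothing)=1$. The target is $\tilde\pi(s)\propto\pi_{\rm ref}(s)\hat V(s)$. For $i\in[T]$ let

$$
r_i=\frac{\hat V(s_{1:i})}{\hat V(s_{1:i-1})},\qquad Z_i=\mathbb E_{\pi_{\rm ref}}[\,r_i\mid s_{1:i-1}].
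$$

We use the two assumptions of [1], imposed at every step and every prefix.

**Assumption 3.1 (ratio bound).** $1/L\le r_i\le L$.

**Assumption 3.2 (Bellman error).** $(1+\varepsilon)^{-1}\le Z_i\le1+\varepsilon$.

A sampler knows $T,L,\varepsilon$ and $\hat V$. It accesses the base model by *draws*: it names a prefix and receives a fresh next step from $\pi_{\rm ref}$. It has *budget* $n$ if its expected number of draws is at most $n$ on every instance. Let $\mathcal E$ be the infimum, over samplers with budget $n$, of the worst-case TV distance between the output law and $\tilde\pi$.

Unless stated otherwise, $L>1$ is fixed and we take limits along sequences with

$$
T\to\infty,\qquad \varepsilon>0,\qquad \eta=\varepsilon T\text{ bounded},\qquad \frac n{\sigma^2T^2}\to x\in[0,\infty).\tag{4}
$$

We write $\Delta=1/(\sigma^2T^2)$.

**Single-particle guidance.** At each step, SP-gSMC draws candidates until it accepts one, accepting each with probability $r_i/L$. This takes at most $L(1+\varepsilon)T$ draws in expectation. Its output law $q$ satisfies

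$$
\tilde\pi(s)\propto q(s)\prod_{i=1}^TZ_i,\qquad \prod_{i=1}^TZ_i=e^{h(s)+O(\eta^2/T)},\qquad h(s):=\sum_{i=1}^T(Z_i-1).\tag{5}
$$

The accumulated Bellman residual $h(s)$ lies in $[-\eta,\eta]$. It is the quantity that extra computation has to correct for.

**Remark 3.3.** This is the sentence-level setting of [1], in which $Z_i$ cannot be computed exactly. Our lower bounds do not need the no-guess constraint of [1]. Our algorithms evaluate $\hat V$ only once per draw.

## 4 Lower Bounds for Every Budget

**Theorem 4.1 (first-order bound).** Under (4),

$$
\mathcal E\ \ge\ \tanh\frac\eta2-\frac\eta2\,\operatorname{sech}^2\!\Big(\frac\eta2\Big)\sqrt x-\eta^2x-o(\eta).
$$

**Theorem 4.2 (second-order bound).** Under (4), if $\eta\to0$ and $x>1$, then

$$
\mathcal E\ \ge\ \big(\kappa(x)-o(1)\big)\,\eta^2/8 .
$$

*Sketch of proof.* The first step selects one of many branches, each with a hidden residual. A Skorokhod embedding represents the draws in a branch as observations of a Brownian motion whose drift is that residual. We then construct a potential of each branch's posterior whose expectation grows at a bounded rate while the branch is observed.

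For Theorem 4.2, linearizing the posterior is not enough. A sampler can afford a run of length $T^2/\eta^2$ with probability of order $\eta^2$, and such runs affect the error at the order being computed. Our potential works for runs of every length. Appendix B gives the proofs.

## 5 Complexity of Sampling by Sequential Testing

### 5.1 Generate, test, restart

A *probe* of a trajectory $s$ picks $i\in[T]$ uniformly and makes one draw at $s_{1:i-1}$. It then randomly rounds the resulting ratio to $R\in\{1/L,L\}$, preserving the mean. Thus $\mathbb ER=1+h(s)/T$.

A *test* consists of a finite deadline $D$ and two smooth boundaries $b_-(t)<b_+(t)$ with $b_-(0)<0<b_+(0)$.

> **Algorithm 1.**
> 1. Generate $s$ by SP-gSMC. Set $B=0$ and $t=0$.
> 2. Probe $s$. Add $(R-1)/(\sigma^2T)$ to $B$, and add $\Delta$ to $t$.
> 3. If $B\ge b_+(t)$, output $s$. Otherwise, if $B\le b_-(t)$ or $t\ge D$, go to step 1. Otherwise go to step 2.

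The statistic $B$ approximates Brownian motion with drift $h(s)$. By (5), we want the acceptance probability to be nearly proportional to $e^h$.

**Theorem 5.1 (flat boundaries).**

(a) If $n\ge L(1+\varepsilon)T$, then $\mathcal E\le\tanh(\eta/2)$.

(b) Under (4), if $\eta\to0$ and $0<x\le1$, then $\mathcal E\le(1-\sqrt x+o(1))\,\eta/2$.

(c) Under (4), if $\eta\to\eta_\infty>0$ and $0<x\le1$, then $\limsup\mathcal E\le\tanh\big(\eta_\infty(1-\sqrt x)/2\big)+O(x)$. The implied constant depends only on $\eta_\infty$.

### 5.2 Square-root boundaries and exact sampling

Flat boundaries remove the first-order bias at $x=1$. Any further budget is best spent on bending them.

**Theorem 5.2 (square-root boundaries).** For $1<x<x'$ there exist $\eta_0>0$ and $T_0$ with the following property. If $T\ge T_0$ and $\varepsilon T\le\eta_0$, some sampler with budget $x'\sigma^2T^2$ has, on every instance, output law exactly proportional to

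$$
\tilde\pi(s)\,\exp\!\big(-\kappa(x)\,h(s)^2/2\big).
$$

The sampler is Algorithm 1 with boundaries close to $z_1\sqrt{t_0+t}-a$ and $z_2\sqrt{t_0+t}-a$, followed by a Bernoulli-factory correction. Both theorems are proved in Appendix C.

**Remark 5.3 (origin of the tools).** With flat boundaries, Algorithm 1 is a version of Page's CUSUM rule [7], which is also optimal for searching among many data streams [8]. Square-root boundaries for Brownian motion were studied by Shepp [9], and Davis [10] used self-similar functions to prove sharp martingale inequalities. Exact sampling from exponential weights with sample access appears in [11]. Our correction follows the power-series approach of Nacu and Peres [12].

## 6 The Scaling Law and Takeaway

**Theorem 6.1.** Assume (4) and $n\ge L(1+\varepsilon)T$.

(a) If $x=0$, then $\mathcal E=(1+o(1))\tanh(\eta/2)$.

(b) If $\eta\to\eta_\infty>0$, then every limit point of $\mathcal E$ equals

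$$
\tanh\frac{\eta_\infty}2-\frac{\eta_\infty}2\operatorname{sech}^2\!\Big(\frac{\eta_\infty}2\Big)\sqrt x+O(x).
$$

(c) If $\eta\to0$, then

$$
\mathcal E=\begin{cases}
(1-\sqrt x+o(1))\,\eta/2, & 0\le x\le1,\\[2pt]
(\kappa(x)+o(1))\,\eta^2/8, & 1<x\le x_*,\\[2pt]
0\ \text{ for all large }T, & x>x_*.
\end{cases}
$$

*Proof.* Theorems 4.1 and 5.1 give (a), (b) and the first line of (c).

For the second line, apply Theorem 5.2 with parameters $1<x_1<x_1'<x$. Since $0\le h^2\le\eta^2$, Lemma 2.1 gives $\mathcal E\le\kappa(x_1)\eta^2/8$ for large $T$. Let $x_1\uparrow x$ and combine with Theorem 4.2.

For the third line, apply Theorem 5.2 at $x_*$, where $\kappa$ vanishes. ∎

**Corollary 6.2 (cost of exact sampling).** For any positive sequence $\varepsilon=\varepsilon_T$, exact sampling needs a budget of at least $(x_*-o(1))\sigma^2T^2$. If $\varepsilon T\to0$, a budget of $(x_*+o(1))\sigma^2T^2$ suffices.

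*Proof.* An exact sampler remains exact when $\varepsilon$ is replaced by $\min(\varepsilon,T^{-2})$. Apply Theorem 6.1(c). ∎

At $\varepsilon=0$, a budget of $LT$ suffices. So the mere possibility of an error multiplies the cost of exactness by a factor of order $T$.

**Why there are only two thresholds.** Measuring $h$ to precision $\eta$ costs about $T^2/\eta^2$ draws. A bias of order $h^k$ can be removed by making such a measurement with probability about $\eta^k$, at expected cost $\eta^{k-2}T^2$. This is negligible precisely when $k\ge3$. Once the first two orders are paid for, all the others are almost free.

**Scope.** For fixed $\eta_\infty>0$, we determine the plateau and the initial descent, but not the whole curve. All budgets are in expectation, and a hard cap may lead to different constants.

## Appendix A. Proofs in Section 2

**Proof of Lemma 2.1.** The log-odds of any event under $P$ and $Q$ differ by at most $D$. The largest increment of the logistic function over an interval of length $D$ is $\tanh(D/4)$. ∎

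**Proof of Lemma 2.3.** First,
$$\beta\le C\int_0^{z_2}e^{sz_2/2}\,ds\le 2Ce^{z_2^2/2}/z_2=2.$$
Let a dot denote $d/dC$. Implicit differentiation gives

$$
\dot z_i=\frac{z_i}{C(1-z_i^2)},\qquad C\dot\beta=\beta-\frac1{z_2^2-1}-\frac1{1-z_1^2}.
$$

At $C_0>0.1098$ we have $z_2=5/2$ and $z_1<0.111$. The first seven terms of the power series give $\int_0^{5/2}e^{s^2/2}ds>11.27$, while $\int_0^{z_1}e^{s^2/2}ds<0.112$. Hence $\beta>1.22$. The two subtracted terms sum to less than $1.21$, so $\dot\beta>0$ at $C_0$. As $\dot z_1>0$, the expression defining $\kappa(x)$ has positive derivative at $C_0$.

As $C\uparrow e^{-1/2}$, we have $z_2-1\sim1-z_1\to0$ and $\beta\sim z_2-z_1\sim1-z_1^2$. For $x>1$ the same expression therefore tends to $-\infty$. Its maximum is attained at an interior point, where

$$
\frac{2z_1\dot z_1}{(1-z_1^2)^2}=-\frac{x\dot\beta}{\beta^2}.\tag{6}
$$

The ratio $\beta/(1-z_1^2)$ exceeds $1.22$ at $C_0$ and tends to $1$ at the other end. So its maximum is attained and $x_*>1$. The claims about the sign of $\kappa$ follow from (1). Finally, $\kappa$ is finite and convex, hence continuous. ∎

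**Proof of Lemma 2.4.** On $[z_1,z_2]$ we have $U'''=2Ce^{z^2/2}$, so $U''''=zU'''$. Thus $U'-zU''+U'''$ is constant, and it vanishes at $z_1$. This expression is twice the derivative of

$$
\mathcal LU:=U-\tfrac z2U'+\tfrac12U''=u_t+\tfrac12u_{yy}.
$$

Hence $\mathcal LU=\mathcal LU(z_1)=1$.

At $z_2$, (3) gives $U''=2+2\beta$. The two identities then give $U'=2\beta z_2$ and $U=\beta(z_2^2-1)$. So $U$ is $C^1$. It is nonnegative by convexity.

On $[z_1,z_2]$, the difference $U-\beta(z^2-1)$ has an increasing second derivative, equal to $2$ at $z_2$. It vanishes together with its derivative at $z_2$, so it is nonnegative where it is convex. On the remaining interval it is concave with nonnegative endpoint values, since it is positive at $z_1$. ∎

## Appendix B. Proofs in Section 4

### B.1 The hard instances

Put $\eta'=\eta(1-T^{-1/2})$. Run a Brownian motion with drift $\theta\in[-\eta',\eta']$ until it leaves the interval

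$$
\Big(\frac{1/L-1}{\sigma^2T},\ \frac{L-1}{\sigma^2T}\Big).\tag{7}
$$

Let $R=1+\sigma^2T\cdot(\text{exit point})\in\{1/L,L\}$. The mean exit time is $\Delta$ at $\theta=0$. By Brownian scaling it is $\Delta(1+O(\eta/T))$ in general. Wald's identity gives

$$
Z(\theta):=\mathbb E_\theta R=1+\frac\theta T\big(1+O(\eta/T)\big),\qquad Z(\theta)^{T-1}=e^{\theta(1-1/T)+O(\eta^2/T)}.\tag{8}
$$

Given $\theta_1,\dots,\theta_J$, define an instance as follows. The first step is a uniform label $j\in[J]$, with $\hat V(j)=1$. Each later step is an independent copy of $R$ with drift $\theta_j$, and it multiplies $\hat V$ by $R$. By (8), both assumptions hold for large $T$. The function $\hat V$ does not depend on the drifts.

For a law $\nu$ on $\{-\eta',0,\eta'\}$, write $\nu_{y,t}(\theta)\propto\nu(\theta)e^{\theta y-\theta^2t/2}$. Fix a starting state $(y_\circ,t_\circ)$ and choose the $\theta_j$ independently from $\nu_{y_\circ,t_\circ}$.

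Give each label its own Brownian motion with drift $\theta_j$, started at position $y_\circ$ and time $t_\circ$. Answer a draw under label $j$ by running that motion until its increment leaves (7). This simulates the oracle exactly. For a sampler with budget $n$, the expected total Brownian time is at most $\bar x=x+o(1)$, uniformly in $J$.

Let $(y_j,t_j)$ be the current state of label $j$. Given all observed paths and the sampler's randomness, the drifts are independent with laws $\nu_{y_j,t_j}$. So the state being observed evolves with generator

$$
\mathcal G=\partial_t+\tfrac12\partial_y^2+\mu(y,t)\,\partial_y,
$$

where $\mu(y,t)$ is the mean of $\nu_{y,t}$. Posterior probabilities are martingales, so $\mathcal G$ annihilates them.

Let $I$ be the label of the output, and consider all states at termination.

**Lemma B.1.** Let $\Psi\ge0$ be bounded and $C^1$, and smooth with locally bounded second derivatives off finitely many smooth curves $y=y(t)$. Suppose $\Psi(y_\circ,t_\circ)=0$, and $\mathcal G\Psi\le c$ off those curves for some $c\ge0$. Then $\mathbb E\Psi(y_I,t_I)\le c\bar x$.

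*Proof.* Itô's formula holds for such functions by mollification. Each draw therefore increases $\sum_j\Psi(y_j,t_j)$, in conditional expectation, by at most $c$ times its expected duration. The sum starts at zero and dominates $\Psi(y_I,t_I)$. Sum over draws and apply Fatou's lemma. ∎

Fix a set $S$ of drifts. By the law of large numbers, as $J\to\infty$ the expected target mass of $\{j:\theta_j\in S\}$ tends to $\nu^*(S)$, where

$$
\nu^*(\theta)\propto\nu_{y_\circ,t_\circ}(\theta)\,Z(\theta)^{T-1}.
$$

Averaging over the drifts shows that the sampler's worst-case error is at least

$$
\nu^*(S)-\limsup_{J\to\infty}\mathbb E\,\nu_{y_I,t_I}(S).\tag{9}
$$

### B.2 Proof of Theorem 4.1

Take $\nu$ uniform on $\{\pm\eta'\}$, $S=\{\eta'\}$, and $(y_\circ,t_\circ)=(-\frac12,0)$. Then $\nu_{y,t}(S)=(1+m)/2$ with $m=\tanh(\eta'y)$, whose initial value is $m_0=-\tanh(\eta'/2)$. By (8),
$$\nu^*(S)=(1-m_0)/2+O(\eta/T).$$

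Put $v=1-m_0^2$, $d=(m-m_0)_+$, and

$$
\Phi(d)=\frac dv-\frac12\log\Big(1+\frac{2d}v\Big).
$$

Then $\Phi(0)=\Phi'(0)=0$ and $\Phi''=2/(v+2d)^2$. We have $\mathcal Gm=0$ and $m_y=\eta'(1-m^2)$. Also $1-m^2\le v+2d$ when $d>0$. Hence $\mathcal G\,\Phi(d)\le\eta'^2$.

Lemma B.1 and Jensen's inequality give $\Phi(\mathbb Ed_I)\le\eta'^2\bar x$. Using $s-\log(1+s)\ge s^2/(2+2s)$ with $s=2\mathbb Ed_I/v$, we obtain

$$
\mathbb Ed_I\le v\big(\eta'\sqrt{\bar x}+2\eta'^2\bar x\big).
$$

By (9), the error is at least $\tanh(\eta'/2)-\frac v2\eta'\sqrt{\bar x}-\eta'^2\bar x-O(\eta/T)$. Since $v=\operatorname{sech}^2(\eta'/2)$, the theorem follows. ∎

### B.3 Proof of Theorem 4.2

Let $\nu$ give masses $\frac14,\frac12,\frac14$ to $-\eta',0,\eta'$. Take $S=\{\pm\eta'\}$ and $(y_\circ,t_\circ)=(a,t_0)$.

**Step 1 (the target).** By (8), the odds of $S$ under $\nu^*$ are

$$
\cosh\!\big(\eta'(a+1-1/T)\big)\,e^{-\eta'^2t_0/2+O(\eta^2/T)}.
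$$

By (2), it follows that

$$
\nu^*(S)=\frac12+\frac{\eta^2}8\Big(\frac1{1-z_1^2}+o(1)\Big).\tag{10}
$$

**Step 2 (the potential).** In Steps 2 and 3 we write $(y,t)$ for the rescaled state $(\eta'y,\eta'^2t)$. This makes the drifts $0,\pm1$ and divides the generator by $\eta'^2$. Let

$$
Y(y)=\operatorname{sign}(y)\sqrt{2\log\cosh y}.
$$

This function is smooth, and $|Y|\le|y|$. The posterior odds of $S$ are $\cosh(y)e^{-t/2}$, so

$$
\rho:=2\nu_{y,t}(S)-1=\tanh\frac{Y^2-t}4,\qquad \mu=\frac{1+\rho}2\tanh y.
$$

Define

$$
\Psi(y,t)=\tanh\frac{u(Y(y),t)}{4\beta}.
$$

By Lemma 2.4, $\Psi\ge\max(\rho,0)$. It vanishes at the starting state, because $|Y|\le|y|$ and $a=z_1\sqrt{t_0}$.

**Step 3 (the drift bound).** We claim that $4\beta\,\mathcal G\Psi\le1$. By symmetry take $y\ge0$, and let $z=Y/\sqrt t$. If $z<z_1$ then $\Psi=0$, and if $z>z_2$ then $\Psi=\rho$. In both cases $\mathcal G\Psi=0$.

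For $z_1<z<z_2$, set

$$
\alpha=\frac{U'(z)}{2z}\ge0,\qquad \omega=\frac{Ce^{z^2/2}}z\ge C_0\sqrt e>\frac18,\qquad w=\tanh^2y.
$$

Lemma 2.4 gives the partial derivatives of $u$ at $(Y,t)$:

$$
u_Y=2Y\alpha,\qquad u_{YY}=2(\alpha+\omega),\qquad u_t=1-\alpha-\omega.
$$

Also $YY'=\tanh y$ and $Y'^2+YY''=1-w$. For the composite function $\tilde u=u(Y(y),t)$, substitution yields

$$
\mathcal G\tilde u=1-\omega(1-Y'^2)+\rho\alpha w,\qquad \tilde u_y^2=4\alpha^2w.
$$

Since $Y^2=-\log(1-w)\ge w/(1-w/2)$, we have $Y'^2=w/Y^2\le1-w/2$. The chain rule and $\rho\le\Psi$ now give

$$
\begin{aligned}
4\beta\,\mathcal G\Psi&=(1-\Psi^2)\Big[\mathcal G\tilde u-\frac{\Psi\,\tilde u_y^2}{4\beta}\Big]\\
&\le(1-\Psi^2)\Big[1+w\Big(\Psi\alpha\big(1-\tfrac\alpha\beta\big)-\frac\omega2\Big)\Big].
\end{aligned}
$$

Here $\alpha(1-\alpha/\beta)\le\beta/4\le\frac12$. So the factor multiplying $w$ is at most $\Psi/2-1/16\le\Psi^2$. Therefore $4\beta\,\mathcal G\Psi\le1-\Psi^4\le1$.

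**Step 4 (combine).** Undo the rescaling and apply Lemma B.1 with $c=\eta'^2/(4\beta)$. This gives

$$
\mathbb E\,\nu_{y_I,t_I}(S)\le\frac12+\frac{\eta'^2\bar x}{8\beta}.
$$

Subtracting this from (10) and using (9) proves the theorem. ∎

## Appendix C. Proofs in Section 5

### C.1 From probes to Brownian motion

Apply a fixed test to Brownian motion $B$ with drift $h$. Let $A$ be the acceptance event and $\tau$ the duration. Put $f(h)=\mathbb P_h(A)>0$ and $g(h)=\mathbb E_h\tau$. By Girsanov's theorem $f(h)=\mathbb E_0[e^{hB_\tau-h^2\tau/2};A]$, so

$$
m_1:=\frac{f'(0)}{f(0)}=\mathbb E_0[B_\tau\mid A],\qquad m_2:=\frac{f''(0)}{f(0)}=\mathbb E_0[B_\tau^2-\tau\mid A].
$$

Let $f_T(h)$ and $g_T(h)$ be the acceptance probability and the mean final clock value of one round of Algorithm 1. They depend on the trajectory only through $h$, because a two-point law is determined by its mean.

**Lemma C.1.** The functions $f_T,g_T$ are polynomials, and they converge to $f,g$ locally uniformly on $\mathbb C$.

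*Proof.* The increment $X=(R-1)/(\sigma^2T)$ has mean $h\Delta$. At $h=0$ it has variance $\Delta$. Its likelihood ratio with respect to $h=0$ is therefore exactly $1+hX$.

With $N=\lceil D/\Delta\rceil$, both $f_T$ and $g_T$ have the form $\mathbb E_0[W\prod_{k\le N}(1+hX_k)]$ with $W$ bounded uniformly in $T$. For complex $h$, the product has second absolute moment $(1+|h|^2\Delta)^N$. So these polynomials are locally bounded, uniformly in $T$.

For real $h$, Donsker's theorem shows that the walk converges to Brownian motion with drift $h$. Almost surely, Brownian motion crosses a smooth boundary immediately after touching it, and does not touch it at time $D$. Thus $(\mathbf 1_A,\tau)$ is almost surely a continuous functional of the path, and $f_T,g_T$ converge on $\mathbb R$. Vitali's theorem completes the proof. ∎

The rounds are independent. Hence Algorithm 1 has output law proportional to $q(s)f_T(h(s))$, and its expected number of draws is at most

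$$
O(T)+\sigma^2T^2\sup_{|h|\le\eta}\frac{g_T(h)}{f_T(h)}.\tag{11}
$$

### C.2 Proof of Theorem 5.1

Part (a) follows from (5) and Lemma 2.1, since $|\log\prod_iZ_i|\le\eta$.

For the other parts, take $b_-\equiv-\vartheta$ and $b_+\equiv b$. Without a deadline,

$$
f(h)=e^{hb}\frac{\sinh h\vartheta}{\sinh h(b+\vartheta)},\qquad g(h)=\frac{(b+\vartheta)f(h)-\vartheta}h .
$$

By Dini's theorem, a large deadline approximates both functions uniformly on compact real intervals. With any deadline, $m_1=b$.

(b) Fix $b<\sqrt x$. Without a deadline $g(0)/f(0)=b(b+\vartheta)$. So for small $\vartheta$ and large $D$, the cost (11) is eventually within budget. By Lemma C.1, $(\log f_T)'\to b$ uniformly on $[-\eta,\eta]$. By (5), the oscillation of $\log\prod_iZ_i-\log f_T(h)$ is at most $2\eta(1-b+o(1))$. Apply Lemma 2.1 and let $b\uparrow\sqrt x$.

(c) We may assume $x$ is small. Take $\vartheta=b^2$ and $D$ large. Uniformly for $|h|\le\eta_\infty+1$, the formulas above give

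$$
\log\frac{f(h)}{f(0)}=hb+O(b^2),\qquad \frac{g(h)}{f(h)}=b^2(1+O(b)).
$$

So some $b=\sqrt x-O(x)$ is within budget. The oscillation is now at most $2\eta(1-b)+O(b^2)+o(1)$, and Lemma 2.1 applies. ∎

### C.3 The optimal test

**Lemma C.2.** For $x>1$ and $\gamma>0$, there is a test with

$$
|m_1-1|<\gamma,\qquad |m_2-1+\kappa(x)|<\gamma,\qquad g(0)/f(0)<x+\gamma.
$$

*Proof.* Start a driftless Brownian motion $y$ at time $t_0$ and position $z\sqrt{t_0}$, where $z=z_1+\vartheta$. Reject when $y/\sqrt t$ hits $z_1$, and accept when it hits $z_2$. For now there is no deadline. Let $\tau$ be the elapsed time.

**Step 1 (mean duration).** By (6), $\dot\beta<0$. Regard (3) as defining a smooth function of $(z,C)$, and set

$$
K=(\beta/\dot\beta)\,\partial_CU-U.
$$

Since $\mathcal LU=1$, we have $\mathcal LK=-1$. Differentiate the four boundary conditions

$$
U(z_1)=U'(z_1)=0,\qquad U(z_2)=\beta(z_2^2-1),\qquad U'(z_2)=2\beta z_2
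$$

with respect to $C$. This gives $K(z_i)=0$ and $K'(z_i)=-2\beta\dot z_i/\dot\beta$ for $i=1,2$. In particular $K'(z_1)>0>K'(z_2)$.

If $K$ were negative somewhere in $(z_1,z_2)$, it would have four zeros in $[z_1,z_2]$. This is impossible by Rolle's theorem, because $K'''=2(\beta/\dot\beta-C)e^{z^2/2}<0$. So $K\ge0$ on that interval.

Until the exit, $tK(y/\sqrt t)+t$ is a nonnegative local martingale. Hence $\mathbb E\tau\le t_0K(z)<\infty$. The process is bounded by a constant times $t_0+\tau$, so dominated convergence gives equality. By (6) and the definition of $t_0$, as $\vartheta\downarrow0$,

$$
\mathbb E\tau\sim t_0K'(z_1)\,\vartheta=\frac{xz_1}\beta\,\vartheta .
$$

**Step 2 (moments).** By Lemma 2.4, $u_{yy}$, $u_y$ and $u-t$ are local martingales between the boundaries. They are dominated in the same way. Optional stopping gives, with $(y,t)$ now the exit state,

$$
\mathbb P(A)=\frac{U''(z)-2}{2\beta}\sim\frac{z_1\vartheta}\beta,\qquad
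\mathbb E[y;A]=\frac{\sqrt{t_0}\,U'(z)}{2\beta}\sim\frac{\sqrt{t_0}\,\vartheta}\beta,
$$

$$
\beta\,\mathbb E[y^2-t;A]=t_0U(z)+\mathbb E\tau\sim\mathbb E\tau .
$$

Thus $\mathbb E\tau/\mathbb P(A)\to x$, $\mathbb E[y\mid A]\to a+1$ and $\mathbb E[y^2-t\mid A]\to x/\beta$. The starting position tends to $a$, so $m_1\to1$. By (2),

$$
m_2\to\frac x\beta-(a^2+2a-t_0)=1-\kappa(x).
$$

Fix a small $\vartheta$. By dominated convergence, a large enough deadline preserves the three strict inequalities. ∎

### C.4 Removing the remaining bias

**Lemma C.3.** There are constants $c_L,\lambda_L>0$ with the following property. Suppose we can sample $R\in\{1/L,L\}$ with unknown mean $1+d$. Let $F(d)=1+\sum_{k\ge1}b_kd^k$. Let $\lambda_k>0$ be known numbers with $2|d|\le\lambda_k\le\lambda_L$ and $\Sigma:=\sum_k|b_k|\lambda_k^k\le1$. Then a coin of bias exactly $F(d)/(1+\Sigma)$ can be produced from at most

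$$
c_L\sum_kk\,|b_k|\,\lambda_k^{k-2}
$$

samples in expectation.

*Proof.* We first produce a random sign of mean $d/\lambda$, given $2|d|\le\lambda\le\lambda_L$. Let $p=\mathbb P(R=L)$, $p_0=1/(L+1)$ and $\xi=\lambda/(2(L-1/L))$, so that $|p-p_0|\le\xi$. Choose $\lambda_L$ so that $2\xi<p_0$.

Apply Theorem 2.2 with multiplier $1/(p_0+2\xi)$ and complement the result. Apply the theorem again to this new coin, with multiplier $(p_0+2\xi)/(4\xi)$. The final bias is

$$
\frac12-\frac{p-p_0}{4\xi}=\frac12-\frac d{2\lambda}\le\frac34 .
$$

Each stage uses at most $9.5/\xi$ inputs in expectation. Reading heads as $-1$ and tails as $+1$ gives the required sign at cost $O_L(\lambda^{-2})$.

Now, with probability $2|b_k|\lambda_k^k/(1+\Sigma)$, multiply $k$ independent signs of mean $d/\lambda_k$, and accept if the product equals $\operatorname{sign}(b_k)$. With the remaining probability $(1-\Sigma)/(1+\Sigma)$, accept immediately. The acceptance probability is

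$$
\frac{1-\Sigma+\sum_k(|b_k|\lambda_k^k+b_kd^k)}{1+\Sigma}=\frac{F(d)}{1+\Sigma}.
$$

Summing the costs over $k$ gives the stated bound. ∎

**Proof of Theorem 5.2.** We may assume $\varepsilon=\eta_0/T$, since this only enlarges the class of instances. Fix a small $\gamma$, take the test of Lemma C.2, and expand

$$
H_T(h):=\frac{f_T(0)}{f_T(h)}\,e^{h-\kappa(x)h^2/2}=1+\sum_{k\ge1}c_kh^k .
$$

By Lemma C.1 there is $r>0$, depending on the test, such that for large $T$ the function $H_T$ is analytic and bounded by $2$ on $|h|\le r$. So $|c_k|\le2r^{-k}$. The exponential factor equals $1+h+(1-\kappa(x))h^2/2+\cdots$. Lemma C.2 therefore gives $|c_1|+|c_2|=O(\gamma)$ for large $T$.

When a trajectory passes the test, flip the following independent coins. Output the trajectory if all of them accept, and restart otherwise.

1. **One coin for the whole trajectory.** Apply Lemma C.3 to fresh probes, with $d=h/T$ and $F(d)=H_T(Td)$. Use $\lambda_1=\lambda_2=1/T$ and $\lambda_k=2\eta_0/T$ for $k\ge3$. For $\eta_0\le\min(1/2,r/4)$, we get $\Sigma=O(\gamma)+O_r(\eta_0^3)$. The expected cost is at most
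$$c_LT^2\big(O(\gamma)+O_r(\eta_0)\big).$$

2. **One coin for each step $i$.** Apply Lemma C.3 to rounded draws at $s_{1:i-1}$, with $d=Z_i-1$, $F(d)=(1+d)e^{-d}$ and $\lambda_k=2\varepsilon$. Here $b_1=0$, so each coin has $\Sigma=O(\varepsilon^2)$ and costs $O_L(1)$. Together these coins cost $O_L(T)$ and accept with probability $1-O(1/T)$.

None of the normalizers $1+\Sigma$ depends on the trajectory. The output law is therefore proportional to

$$
q(s)\,f_T(h)\,H_T(h)\prod_{i=1}^TZ_ie^{-(Z_i-1)}\ \propto\ \tilde\pi(s)\,e^{-\kappa(x)h^2/2}.
$$

The coins are flipped only after a passed test, and they all accept with probability $1-O(\gamma)-O_r(\eta_0^3)-o(1)$. Combining this with (11) and Lemma C.1, the expected number of draws is at most

$$
\big(x+O_{L,x}(\gamma)+O_{L,x,\gamma}(\eta_0)+o(1)\big)\,\sigma^2T^2 .
$$

Choose $\gamma$, then $\eta_0$, then $T_0$, so that this is at most $x'\sigma^2T^2$. ∎
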